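# Stochastic Momentum ADMM without a rank condition: sharp complexity and an optimal single-loop variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of stochastic momentum ADMM (SMADMM) for nonconvex composite problems when the constraint matrix need not have full row rank. The method keeps its full multiplier step, and no smoothing is added. Let $\epsilon$ bound the squared KKT residual. With the best constant parameters, the primal-dual iterates need $\Theta(\epsilon^{-2})$ stochastic gradients in the worst case. The primal iterates need only $\Theta(\epsilon^{-5/3})$, and moving averages supply the multipliers that certify them. The parameter orders that are optimal under full row rank give $\Theta(\epsilon^{-3})$. The lower bounds come from an undamped oscillation of ADMM that feeds noise into the momentum estimator. Evaluating the estimator at a moving average of the iterates removes this effect and restores the optimal complexity $\mathcal O(\epsilon^{-3/2})$.

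## 1. Introduction

We consider the problem

$$
\min_{x,y}\ F(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\qquad F(x)=\mathbb E_\xi[f(x,\xi)].\tag{1.1}
$$

Here $F$ is smooth and possibly nonconvex, and $h$ is proper, closed and convex. The function $F$ is accessible only through gradients $\nabla f(\cdot,\xi)$ of independent samples. We count the gradient evaluations needed to make the expected squared KKT residual at most $\epsilon$.

Deng et al. [10] proposed SMADMM, which combines ADMM with the recursive momentum estimator of [7], and obtained the complexity $\mathcal O(\epsilon^{-3/2})$. Like most analyses of nonconvex ADMM, theirs bounds the change in the multiplier by dividing by the smallest eigenvalue of $AA^\top$. Their assumptions also admit matrices of full column rank, and their first experiment uses the tall matrix $A=[G;I]$, for which that eigenvalue is zero. Such matrices are a main reason for using ADMM, since the proximal map of $h\circ A$ is then usually unavailable.

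SMADMM also has an unusual feature: its penalty is of order $K^{1/3}$ for a run of $K$ iterations. This suggests a question. *Does the large penalty make up for the missing rank, and does the momentum estimator still help?*

We show that the penalty does replace the rank condition, but that it interacts with the estimator in a way that changes the exponent. Table 1 gives the results.

**Table 1.** Oracle complexity with penalty $\rho$ and momentum parameter $a$, up to constant factors. The entries $\Theta(\cdot)$ are worst-case complexities of the stated method.

| Method | Rank condition | $(\rho,a)$ | Reported multiplier | Complexity |
|---|---|---|---|---|
| SMADMM [10] | full row rank | $(K^{1/3},K^{-2/3})$ | current | $\mathcal O(\epsilon^{-3/2})$ |
| SMADMM (Theorems 3.1, 3.2) | none | $(K^{1/3},K^{-2/3})$ | current or averaged | $\Theta(\epsilon^{-3})$ |
| SMADMM (Theorems 3.1, 3.2) | none | $(K^{1/2},K^{-3/4})$ | current | $\Theta(\epsilon^{-2})$ |
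| SMADMM (Theorems 3.1, 3.2) | none | $(K^{2/5},K^{-3/5})$ | averaged | $\Theta(\epsilon^{-5/3})$ |
| Averaged queries (Theorem 3.3) | none | $(K^{1/3},K^{-2/3})$ | averaged | $\mathcal O(\epsilon^{-3/2})$ |

### 1.1. Contributions

- **Convergence without a rank condition.** We analyze the unchanged SMADMM recursion for arbitrary $A$ and $B$. It suffices that $h$ be Lipschitz, or that it have a bounded domain and Slater's condition hold. With exact gradients, the analysis gives $\mathcal O(\epsilon^{-3/2})$ iterations for ordinary linearized ADMM. To our knowledge, this rate was previously known in such generality only for modified methods.

- **Matching lower bounds.** The exponents $2$ and $5/3$ cannot be improved by tuning the constant penalty, step size, momentum or initial batch. The hard instances have a well-conditioned matrix $A=[G;I]$ and an $\ell_1$ regularizer. The $5/3$ bound holds however the multiplier is chosen afterwards.

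- **An optimal single-loop variant.** Changing only the points at which the stochastic gradients are evaluated gives $\mathcal O(\epsilon^{-3/2})$, with no logarithmic factor.

### 1.2. Related works

**Nonconvex ADMM with a range condition.** The standard theory assumes that the matrix of the smooth block is surjective, or that its range contains the ranges of the other blocks [4, 14, 19, 22]. The stochastic analyses in [10, 15] use the same multiplier estimate. Barber and Sidky [2] instead assume restricted strong convexity. The recent preprint [24] studies when fixed-parameter ADMM with a nonsmooth last block has complexity $\mathcal O(\epsilon^{-1})$ in our convention. Our example shows that linearized ADMM has no such bound uniformly over the class considered here.

**Methods that avoid the range condition.** Existing approaches change the iteration. They smooth $h$ [3], damp or shorten the multiplier step [11, 18], update the multiplier only occasionally [20], or solve subproblems in an inner loop [17]. Zhang and Luo [23] treat polyhedral constraints by adding a proximal term centered at a moving average. A stochastic version of their method attains $\mathcal O(\epsilon^{-3/2})$ [16]. Thus the exponent $3/2$ is not itself new, and it is the order of the lower bound in [1]. Our subject is what the standard ADMM updates achieve.

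**Tools.** Lemma 4.1, and its application to successive differences, come from the convex analysis of He and Yuan [12, 13]. Averaging subgradients through the transportation formula is due to [5] and was used for convex ADMM in [21]. Slater points are used to bound multipliers in [17, 18]. Our moving average is that of [23], but in Theorem 3.1 it does not affect the iterates. Querying at averages appears in [6], and is combined with recursive momentum for convex problems in [8].

## 2. Preliminary

The augmented Lagrangian of (1.1) is

$$
\mathcal L_\rho(x,y,\lambda)=F(x)+h(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .
$$

We use the stationarity measure of [10].

**Definition 2.1.** Let

$$
\mathcal R(x,y,\lambda)=\|\nabla F(x)-A^\top\lambda\|^2+\operatorname{dist}^2(B^\top\lambda,\partial h(y))+\|Ax+By-c\|^2 .
$$

A random triple is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R(x,y,\lambda)\le\epsilon$. We also write $\mathcal R_*(x)=\inf_{y,\lambda}\mathcal R(x,y,\lambda)$.

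**Assumption 2.2.** For all $x,x'$, we have $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and

$$
\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|^2\le L^2\|x-x'\|^2,
$$

where $L>0$. In particular, $\nabla F$ is $L$-Lipschitz.

**Assumption 2.3.** The functions $F$ and $h$ are bounded below, and $\|\nabla F\|\le\delta$. The initial point satisfies $Ax_0+By_0=c$, and there is some $\mu^\circ\in\partial h(y_0)$. We put $\Gamma=F(x_0)+h(y_0)-\inf F-\inf h$.

**Assumption 2.4.** At least one of the following holds.

- (a) $h$ is finite and $L_h$-Lipschitz.
- (b) $\operatorname{dom}h$ is bounded, and $Ax_s+By_s=c$ for some $x_s$ and some $y_s\in\operatorname{ri}\operatorname{dom}h$.
- (c) $\operatorname{range}B\subseteq\operatorname{range}A$.

Case (c) is the usual range condition. Cases (a) and (b) impose no rank or range condition.

## 3. Stochastic Momentum ADMM without a rank condition

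We allow symmetric proximal matrices $S$ and $H$ such that, for a fixed $\kappa\ge1$,

$$
\kappa^{-1}\rho I\preceq S\preceq\kappa\rho I,\qquad 0\preceq H\preceq\kappa\rho I,\qquad H+\rho B^\top B\succeq\kappa^{-1}\rho I.\tag{3.1}
$$

The matrix $S$ is denoted by $\eta Q$ in [10], where it is also proportional to $\rho$. Condition (3.1) permits both subproblems to be fully linearized.

> **Algorithm 1.** Input: $\rho,S,H,a,\beta,m$ and $(x_0,y_0)$.
>
> Set $\lambda_0=0$, $(\bar x_0,\bar y_0,\bar\lambda_0)=(x_0,y_0,0)$ and $z_0=x_0$. Let $v_0$ be the mean of $m$ stochastic gradients at $x_0$. For $k=0,\dots,K-1$:
>
> 1. $y_{k+1}=\arg\min_y\ \mathcal L_\rho(x_k,y,\lambda_k)+\frac12\|y-y_k\|_H^2$.
> 2. $x_{k+1}=\arg\min_x\ \langle v_k-A^\top\lambda_k,x\rangle+\frac\rho2\|Ax+By_{k+1}-c\|^2+\frac12\|x-x_k\|_S^2$.
> 3. $\lambda_{k+1}=\lambda_k-\rho(Ax_{k+1}+By_{k+1}-c)$.
> 4. $(\bar x_{k+1},\bar y_{k+1},\bar\lambda_{k+1})=(1-\beta)(\bar x_k,\bar y_k,\bar\lambda_k)+\beta(x_{k+1},y_{k+1},\lambda_{k+1})$.
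> 5. Set $z_{k+1}=x_{k+1}$ (**Option I**) or $z_{k+1}=\bar x_{k+1}$ (**Option II**).
> 6. Draw $\xi_{k+1}$ and set $v_{k+1}=\nabla f(z_{k+1},\xi_{k+1})+(1-a)\big(v_k-\nabla f(z_k,\xi_{k+1})\big)$.

Option I is SMADMM, since the averages then have no effect on $(x_k,y_k,\lambda_k)$. To report an averaged multiplier, we use the triple $(x_k,\hat y_k,\bar\lambda_k)$, where

$$
\hat y_k=\operatorname{prox}_h(\bar y_k+B^\top\bar\lambda_k).
$$

This proximal step is needed only once, at a uniformly random output index.

In the upper bounds we take

$$
\beta=6\kappa L/\rho,\qquad m=\lceil\rho\rceil.\tag{3.2}
$$

The symbol $\lesssim$ hides a constant depending only on $L,\sigma,\delta,\Gamma,\|\mu^\circ\|,\kappa,\|A\|,\|B\|$, the norm of the pseudoinverse $A^+$, and the constant $C_h$ of Lemma 4.2, which quantifies Assumption 2.4. The thresholds $\rho_0,c_a\ge1$ below depend on the same quantities. None of these constants depends on $K$, $\rho$ or $a$.

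### 3.1. The convergence result for SMADMM

**Theorem 3.1.** *Let Assumptions 2.2–2.4, (3.1) and (3.2) hold. Run Option I with $\rho\ge\rho_0$ and $c_a\rho^{-2}\le a\le\rho^{-1}$. Then*

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R(x_k,\hat y_k,\bar\lambda_k)\lesssim\frac\rho K+a+\frac1{a\rho^3},\tag{3.3}
$$

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R(x_k,y_k,\lambda_k)\lesssim\frac\rho K+\frac1\rho+a^2\rho^2.\tag{3.4}
$$

Take $a=\rho^{-3/2}$ and $K$ large. The choice $\rho=K^{2/5}$ makes (3.3) of order $K^{-3/5}$, and $\rho=K^{1/2}$ makes (3.4) of order $K^{-1/2}$. The algorithm uses $m+2K$ gradients, so the respective complexities are $\mathcal O(\epsilon^{-5/3})$ and $\mathcal O(\epsilon^{-2})$.

### 3.2. The matching lower bound

For $B=-I$, we consider the exact $y$-step $H=0$ with either of the two usual $x$-steps:

$$
S=(\eta-\rho)I\quad(\eta\ge\rho),\qquad\text{or}\qquad S=\eta I-\rho A^\top A\quad(\eta\ge2\rho).\tag{3.5}
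$$

The effective step size is $1/\eta$. The ratio $\eta/\rho$ need not be bounded.

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K,m\ge1$, $\rho\ge2$, $a\in(0,1]$, $H=0$, and let $S$ be given by (3.5). There is an instance with*

$$
A=[G;I],\qquad I\preceq A^\top A\preceq2I,\qquad B=-I,\qquad c=0,
$$

*which satisfies Assumptions 2.2, 2.3 and 2.4(a) with $L,\sigma,\delta,\Gamma,L_h\le C_0$, and on which Option I behaves as follows. With probability at least $1/2$, for all $1\le k\le K$,*

$$
\mathcal R_*(x_k)\ge c_0\min\Big\{1,\ \frac\eta K+\min\Big\{\frac1\eta,\ a+\frac1{a\eta^3}\Big\}\Big\},\qquad \mathcal R(x_k,y_k,\lambda_k)\ge\frac1{18\rho}.\tag{3.6}
$$

For $\eta\asymp\rho\le K$, the first inequality matches (3.3) throughout its range of $a$. In general, the inner minimum is at least $\eta^{-3/2}$, and $\eta\ge\rho$. Hence every parameter choice in Theorem 3.2 leaves $\mathcal R_*(x_k)=\Omega(K^{-3/5})$ and $\mathcal R(x_k,y_k,\lambda_k)=\Omega(K^{-1/2})$ on some instance. The orders $\eta\asymp\rho\asymp K^{1/3}$ and $a\asymp K^{-2/3}$ used in [10] give $\mathcal R_*(x_k)=\Omega(K^{-1/3})$.

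### 3.3. The convergence result with averaged queries

**Theorem 3.3.** *Let Assumptions 2.2–2.4, (3.1) and (3.2) hold, and let $\rho\ge\rho_0$. Suppose that Option II is run with $a=c_a\rho^{-2}$, or that either option is run with exact gradients. Then*

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R(x_k,\hat y_k,\bar\lambda_k)\lesssim\frac\rho K+\frac1{\rho^2}.\tag{3.7}
$$

*In particular, $\rho=\rho_0K^{1/3}$ gives an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3/2})$ gradient evaluations.*

## 4. The proof of main results

### 4.1. Common lemmas

For a sequence $s$, write $\Delta s_k=s_k-s_{k-1}$ and $[s]=\sum_{k=1}^K\|s_k\|^2$. For $k\ge1$, define

$$
g_k=v_{k-1},\qquad \varepsilon_k=g_k-\nabla F(z_{k-1}),\qquad M=S+\rho A^\top A .
$$

The optimality conditions of steps 1–3 give $\mu_k\in\partial h(y_k)$ such that

$$
\begin{gathered}
M\Delta x_k=A^\top\tilde\lambda_k-g_k,\qquad H\Delta y_k=B^\top\tilde\lambda_k-\mu_k,\qquad \Delta\lambda_k=-\rho r_k,\\
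\text{where}\quad\tilde\lambda_k=\lambda_k+\rho A\Delta x_k,\qquad r_k=Ax_k+By_k-c .
\end{gathered}\tag{4.1}
$$

The first equation is equivalent to $A^\top\lambda_k=g_k+S\Delta x_k$. For $k\le0$, set $(x_k,y_k,\lambda_k,g_k,\mu_k)=(x_0,y_0,0,0,0)$. Then the linear system (4.1) holds for all $k\le K$, although $\mu_0$ need not be a subgradient.

For any sequence that is constant for $k\le0$, let

$$
\bar s_k=\beta\sum_{i\ge0}(1-\beta)^is_{k-i},\qquad \check s_k=s_k-\bar s_k .
$$

This agrees with step 4. Averaging commutes with $\Delta$, and $[\bar s]\le[s]$ whenever $s$ vanishes for $k\le0$. The averaged sequences therefore solve (4.1). Both the differenced sequences and the checked sequences solve (4.1) with $c=0$, and they vanish for $k\le0$. We take $\rho_0$ large enough that $\beta\le1/2$.

Lemmas 4.1–4.5 hold for every realization and for both options.

**Lemma 4.1.** *For any solution of the linear system (4.1), define*

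$$
\begin{aligned}
E_k(p,q)&=\tfrac12\|x_k-p\|_M^2+\tfrac12\|y_k-q\|_H^2+\tfrac1{2\rho}\|\lambda_k\|^2,\\
D_k&=\tfrac12\|\Delta x_k\|_S^2+\tfrac12\|\Delta y_k\|_H^2+\tfrac1{2\rho}\|\Delta\lambda_k+\rho A\Delta x_k\|^2 .
\end{aligned}
$$

*Then, for all $p$ and $q$,*

$$
\langle g_k,x_k-p\rangle+\langle\mu_k,y_k-q\rangle+E_k(p,q)-E_{k-1}(p,q)+D_k=-\langle\tilde\lambda_k,Ap+Bq-c\rangle,\tag{4.2}
$$

$$
\rho^2\|\Delta x_k\|^2+\|H\Delta y_k\|^2+\|\Delta\lambda_k\|^2\lesssim\rho D_k.\tag{4.3}
$$

*If $c=0$ and the solution vanishes for $k\le0$, then*

$$
\sum_{k=1}^K\big(D_k+\langle\mu_k,y_k\rangle\big)\le-\sum_{k=1}^K\langle g_k,x_k\rangle.\tag{4.4}
$$

*Proof.* Pair the three equations in (4.1) with $x_k-p$, $y_k-q$ and $\tilde\lambda_k/\rho$, and add them. Expand the left side using $2\langle s-s',s\rangle=\|s\|^2-\|s'\|^2+\|s-s'\|^2$. The remaining cross term $\langle\Delta\lambda_k,A\Delta x_k\rangle$ completes the last square in $D_k$, which gives (4.2). Inequality (4.3) follows from (3.1). Summing (4.2) with $p=0$ and $q=0$ gives (4.4). ∎

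Let $P$ be the orthogonal projector onto $\ker A^\top$, and let $\mathcal V=\operatorname{span}\{P(By-c):y\in\operatorname{dom}h\}$.

**Lemma 4.2.** *There are $\theta\ge0$ and $C_h$ such that, for every $y\in\operatorname{dom}h$ and every unit vector $u\in\mathcal V$, some $p$ satisfies*

$$
PBp=u-\theta P(By-c),\qquad\|p\|\le C_h,\qquad\langle\mu,p\rangle\le C_h\quad\text{for all }\mu\in\partial h(y).
$$

*Proof.* Feasibility gives $Pc=PBy_0$. In case (c), $\mathcal V=\{0\}$ and there is nothing to prove. In case (a), take $\theta=0$, $p=(PB)^+u$ and $C_h=\max\{1,L_h\}\|(PB)^+\|$.

In case (b), $h$ is bounded on a relative ball around $y_s$. The image of this ball under $y'\mapsto P(By'-c)=PB(y'-y_s)$ contains a closed ball of some radius $s>0$ about the origin of $\mathcal V$. Choose $y'$ in the first ball with $P(By'-c)=su$, and take $p=(y'-y)/s$ and $\theta=1/s$. The vector $p$ is bounded because $\operatorname{dom}h$ is bounded. Finally, $\langle\mu,p\rangle\le(h(y')-\inf h)/s$. ∎

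From now on, $D_k$ refers to the iterates of Algorithm 1. Put

$$
\mathcal D=\sum_{k=1}^KD_k,\qquad T=\rho+\frac K{\rho^2}+[\varepsilon].
$$

**Lemma 4.3.** $[\lambda]+[\tilde\lambda]\lesssim K+[\varepsilon]+\rho\mathcal D$.

*Proof.* Let $\psi_k=1+\|\varepsilon_k\|+\sqrt{\rho D_k}$. Since $A^\top\lambda_k=g_k+S\Delta x_k$ and $\|g_k\|\le\delta+\|\varepsilon_k\|$, (4.3) gives

$$
\|(I-P)\lambda_k\|+\|(I-P)\tilde\lambda_k\|\lesssim\psi_k .
$$

It remains to bound $\nu_k=P\lambda_k=P\tilde\lambda_k$. We have $\Delta\nu_k=-\rho P(By_k-c)$, so $\nu_k\in\mathcal V$. The second equation of (4.1) gives $\|B^\top\nu_k-\mu_k\|\lesssim\psi_k$.

If $\nu_k\ne0$, apply Lemma 4.2 with $y=y_k$ and $u=\nu_k/\|\nu_k\|$. Then

$$
\|\nu_k\|+\frac\theta\rho\langle\nu_k,\Delta\nu_k\rangle=\langle B^\top\nu_k,p\rangle\lesssim\psi_k .
$$

Multiply by $\|\nu_k\|$; the result also holds when $\nu_k=0$. By convexity of $\|\cdot\|^3$,

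$$
\|\nu_k\|\langle\nu_k,\Delta\nu_k\rangle\ge\tfrac13\big(\|\nu_k\|^3-\|\nu_{k-1}\|^3\big).
$$

These terms have a nonnegative sum because $\nu_0=0$. Hence $[\nu]\lesssim\sum_k\psi_k\|\nu_k\|$, and Cauchy–Schwarz gives $[\nu]\lesssim\sum_k\psi_k^2$. ∎

The next lemma replaces the usual descent of the augmented Lagrangian. We compare each iterate with the moving average of its predecessors. That average is nearly feasible, because averaging almost cancels the increments $\Delta\lambda_k$. Define

$$
d_k=x_k-\bar x_{k-1},\qquad d'_k=y_k-\bar y_{k-1}.
$$

Then $\Delta\bar x_k=\beta d_k$ and $\check x_k=(1-\beta)d_k$, and likewise for $y$.

**Lemma 4.4.** *For $\rho\ge\rho_0$,*

$$
[d]+[d']+\mathcal D+[r]\lesssim T,\qquad[\lambda]+[\tilde\lambda]\lesssim K+\rho T,\qquad[\bar r]\lesssim T/\rho^2 .
$$

*Proof.* Sum (4.2) over $k$ with $(p,q)=(\bar x_{k-1},\bar y_{k-1})$. Since $d_0=0$, $d'_0=0$, $\lambda_0=0$ and $1-(1-\beta)^2\ge\beta$, the energy differences sum to at least

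$$
\frac\beta2\sum_k\big(\|d_k\|_M^2+\|d_k'\|_H^2\big)\ge3L[d]+\frac\beta2\sum_k\|d'_k\|_H^2 .
$$

Convexity of $h$ gives

$$
\langle\mu_k,d'_k\rangle\ge h(y_k)-h(\bar y_{k-1})\ge\beta^{-1}\big(h(\bar y_k)-h(\bar y_{k-1})\big).
$$

For either option,

$$
\|g_k-\nabla F(\bar x_{k-1})\|\le\|\varepsilon_k\|+L\|d_{k-1}\|.\tag{4.5}
$$

Smoothness of $F$ therefore yields

$$
\langle g_k,d_k\rangle\ge\beta^{-1}\big(F(\bar x_k)-F(\bar x_{k-1})\big)-\tfrac L2\|d_k\|^2-\big(\|\varepsilon_k\|+L\|d_{k-1}\|\big)\|d_k\| .
$$

The last two terms sum to at least $-2L[d]-[\varepsilon]/(2L)$. Combining these estimates,

$$
L[d]+\frac\beta2\sum_k\|d'_k\|_H^2+\mathcal D\le\frac\Gamma\beta+\frac{[\varepsilon]}{2L}+[\tilde\lambda]^{1/2}[\bar r]^{1/2}.\tag{4.6}
$$

Averaging the third equation of (4.1) gives $\bar r_k=-\frac\beta\rho(\lambda_k-\bar\lambda_{k-1})$, so $[\bar r]\lesssim\rho^{-4}[\lambda]$. By Lemma 4.3, the last term of (4.6) is at most a constant times $\rho^{-2}(K+[\varepsilon]+\rho\mathcal D)$. For large $\rho_0$, the multiple of $\mathcal D$ is absorbed on the left. Thus the left side of (4.6) is $\lesssim T$.

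The bounds on $[\lambda]$, $[\tilde\lambda]$ and $[\bar r]$ follow. By (4.3), $[r]\lesssim\mathcal D/\rho$. Finally, $Bd'_k=r_k-\bar r_{k-1}-Ad_k$, so (3.1) gives

$$
[d']\lesssim\rho^{-1}\sum_k\|d'_k\|_H^2+[Bd']\lesssim T.\qquad∎
$$

**Lemma 4.5.** *For $\rho\ge\rho_0$, we have $\sum_{k=1}^K\mathcal R(x_k,\hat y_k,\bar\lambda_k)\lesssim T$.*

*Proof.* We first bound the gradient residual. Let $\gamma_k=\nabla F(\bar x_{k-1})$ for $k\ge1$, and $\gamma_k=0$ otherwise. By (4.5), $[g-\gamma]\lesssim T$. Moreover,

$$
\check\gamma_k=\sum_{i=1}^k(1-\beta)^{k-i+1}\Delta\gamma_i,\qquad\|\Delta\gamma_1\|\le\delta,\qquad\|\Delta\gamma_i\|\le L\beta\|d_{i-1}\|\quad(i\ge2).
$$

Young's convolution inequality gives $[\check\gamma]\le2\delta^2/\beta+2L^2[d]\lesssim T$. Hence $[\check g]\lesssim T$. The averaged system gives $A^\top\bar\lambda_k=\bar g_k+\beta Sd_k$, so

$$
\nabla F(x_k)-A^\top\bar\lambda_k=(\nabla F(x_k)-\gamma_k)+(\gamma_k-g_k)+\check g_k-\beta Sd_k .
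$$

Since $\beta\|S\|\lesssim1$, we obtain

$$
[\nabla F(x)-A^\top\bar\lambda]\lesssim T.\tag{4.7}
$$

Next we show that $B^\top\bar\lambda_k$ is nearly a subgradient at $\bar y_k$. Put $\mu_k^*=\bar\mu_k+(1-\beta)^k\mu^\circ$. The averaged system gives $B^\top\bar\lambda_k=\bar\mu_k+\beta Hd'_k-\rho\beta B^\top Ad_k$. Consequently,

$$
[\mu^*-\bar\mu]+[\mu^*-B^\top\bar\lambda]\lesssim T.\tag{4.8}
$$

Give the pair $(y_0,\mu^\circ)$ weight $(1-\beta)^k$, and give $(y_i,\mu_i)$ weight $\beta(1-\beta)^{k-i}$ for $1\le i\le k$. This is a probability distribution on the graph of $\partial h$, with mean $(\bar y_k,\mu_k^*)$. Let $V_k$ be the mean of $\langle\mu-\mu_k^*,y-\bar y_k\rangle$ under it. Averaging the monotonicity inequality over two independent pairs shows that $V_k\ge0$. Averaging it against one fixed pair gives

$$
\langle\mu_k^*-\mu',\bar y_k-y'\rangle\ge-V_k\qquad\text{whenever }\mu'\in\partial h(y').\tag{4.9}
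$$

We have $V_0=0$, and the covariance formula for a mixture gives

$$
V_k=(1-\beta)V_{k-1}+\frac\beta{1-\beta}\langle\mu_k-\mu_k^*,\check y_k\rangle .
$$

Sum this identity and apply (4.4) to the checked sequences. This yields

$$
(1-\beta)\sum_kV_k\le\sum_k\langle\check\mu_k+\bar\mu_k-\mu_k^*,\check y_k\rangle\le[\check g]^{1/2}[\check x]^{1/2}+[\mu^*-\bar\mu]^{1/2}[\check y]^{1/2}\lesssim T.\tag{4.10}
$$

By the definition of $\hat y_k$, the vector $B^\top\bar\lambda_k+\bar y_k-\hat y_k$ lies in $\partial h(\hat y_k)$. Using it in (4.9) gives

$$
\operatorname{dist}^2(B^\top\bar\lambda_k,\partial h(\hat y_k))\le\|\bar y_k-\hat y_k\|^2\le2V_k+\|\mu_k^*-B^\top\bar\lambda_k\|^2 .
$$

The sum of the right side is $\lesssim T$. Finally, $Ax_k+B\hat y_k-c=\bar r_k+A\check x_k+B(\hat y_k-\bar y_k)$, and the squared norms of these three terms also sum to $\lesssim T$. ∎

The last common lemma is the standard estimate for recursive momentum [7, 10]. Each ADMM step is a Lipschitz function of $(x_k,y_k,\lambda_k,v_k)$. By induction, all second moments below are finite.

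**Lemma 4.6.** $\displaystyle\mathbb E[\varepsilon]\le\frac{\sigma^2}{am}+2a\sigma^2K+\frac{2L^2}a\,\mathbb E[\Delta z]$.

*Proof.* Put $N_k(x)=\nabla f(x,\xi_k)-\nabla F(x)$. Then

$$
\varepsilon_{k+1}=(1-a)\varepsilon_k+aN_k(z_k)+(1-a)\big(N_k(z_k)-N_k(z_{k-1})\big).
$$

The last two terms have conditional mean zero, so

$$
\mathbb E\|\varepsilon_{k+1}\|^2\le(1-a)\mathbb E\|\varepsilon_k\|^2+2a^2\sigma^2+2L^2\mathbb E\|\Delta z_k\|^2 .
$$

Sum over $k$ and use $\mathbb E\|\varepsilon_1\|^2\le\sigma^2/m$. ∎

### 4.2. Proof of Section 3.1

For Option I, Lemma 4.6 requires a bound on $[\Delta x]$, and the one implied by Lemma 4.4 is too weak. We improve it by estimating the second differences of the multipliers. Let

$$
X=\rho^2[\Delta x]+\rho\sum_{k=1}^K\|\Delta y_k\|_H^2 .
$$

**Lemma 4.7.** *For Option I with $\rho\ge\rho_0$ and $a\le1/\rho$,*

$$
\mathbb EX\lesssim\rho+\mathbb E[\varepsilon]+K/\rho+a^2\rho^2K .
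$$

*Proof.* Pair the first two equations of (4.1) with $\Delta x_k$ and $\Delta y_k$:

$$
\|\Delta x_k\|_M^2+\|\Delta y_k\|_H^2+\langle g_k,\Delta x_k\rangle+\langle\mu_k,\Delta y_k\rangle=\langle\tilde\lambda_k,\Delta r_k\rangle=-\rho^{-1}\langle\tilde\lambda_k,\Delta^2\lambda_k\rangle .
$$

Here $\langle\mu_k,\Delta y_k\rangle\ge h(y_k)-h(y_{k-1})$, and

$$
\langle g_k,\Delta x_k\rangle\ge F(x_k)-F(x_{k-1})-\tfrac L2\|\Delta x_k\|^2-\|\varepsilon_k\|\|\Delta x_k\| .
$$

Sum over $k$, multiply by $\rho$, and use Young's inequality. For every $t>0$,

$$
X\lesssim\rho+[\varepsilon]+\frac t\rho[\tilde\lambda]+\frac\rho t[\Delta^2\lambda],\tag{4.11}
$$

with a constant independent of $t$.

Now apply (4.4) to the differenced sequences, and denote their dissipation terms by $D'_k$. By (4.3), $[\Delta^2\lambda]\lesssim\rho\sum_kD'_k$. For $k\ge2$, monotonicity gives $\langle\Delta\mu_k,\Delta y_k\rangle\ge0$.

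For $k=1$, we have $D'_1=D_1$ and $B\Delta y_1=r_1-A\Delta x_1$. Thus (3.1) and (4.3) give $\rho(\|\Delta x_1\|^2+\|\Delta y_1\|^2)\lesssim D_1'$. Also $\langle\mu_1,\Delta y_1\rangle\ge\langle\mu^\circ,\Delta y_1\rangle$. It follows that

$$
-\langle\Delta g_1,\Delta x_1\rangle-\langle\Delta\mu_1,\Delta y_1\rangle-\tfrac12D_1'\lesssim(1+\|\varepsilon_1\|^2)/\rho .
$$

Therefore

$$
[\Delta^2\lambda]\lesssim1+\|\varepsilon_1\|^2+\rho\sum_{k=2}^K\big(\|\Delta g_k\|^2+\|\Delta x_k\|^2\big).
$$

Step 6 of the algorithm can be written as

$$
v_k-v_{k-1}=\nabla f(x_k,\xi_k)-\nabla f(x_{k-1},\xi_k)+a\big(N_k(x_{k-1})-\varepsilon_k\big).
$$

By Assumption 2.2, we obtain

$$
\mathbb E[\Delta^2\lambda]\lesssim1+\mathbb EX/\rho+\rho a^2\big(K+\mathbb E[\varepsilon]\big).
$$

Insert this in (4.11), and take $t$ to be a constant large enough to absorb $\mathbb EX$. Lemma 4.4 gives $[\tilde\lambda]/\rho\lesssim K/\rho+T$. Since $a\rho\le1$, the claim follows. ∎

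*Proof of Theorem 3.1.* Since $[\Delta z]\le X/\rho^2$ and $m\ge\rho$, Lemmas 4.6 and 4.7 give

$$
\mathbb E[\varepsilon]\lesssim\frac1{a\rho}+aK+\frac K{a\rho^3}+\frac{\mathbb E[\varepsilon]}{a\rho^2}.
$$

For large $c_a$, the last term is absorbed on the left. Using $a\ge\rho^{-2}$, we conclude that

$$
\mathbb ET\lesssim\rho+aK+\frac K{a\rho^3}.\tag{4.12}
$$

Lemma 4.5 now gives (3.3).

For the current multiplier, (4.1) gives

$$
\begin{aligned}
\|\nabla F(x_k)-A^\top\lambda_k\|&\le\|\varepsilon_k\|+(L+\kappa\rho)\|\Delta x_k\|,\\
\|B^\top\lambda_k-\mu_k\|&\le\|H\Delta y_k\|+\rho\|B^\top A\Delta x_k\| .
\end{aligned}
$$

Together with $[r]\lesssim T$, these imply $\sum_k\mathcal R(x_k,y_k,\lambda_k)\lesssim X+T$. In the stated range of $a$, (4.12) gives $\mathbb ET\lesssim\rho+K/\rho$. Lemma 4.7 then gives (3.4). ∎

### 4.3. Proof of Section 3.2

*Proof of Theorem 3.2.* All hidden constants in this proof are absolute. The instance has three blocks. The first moves on a circle forever, and the second accumulates the estimator noise caused by that motion. The third descends a slope, which keeps the residual large while the noise builds up.

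**The instance.** Identify $\mathbb C$ with $\mathbb R^2$, with its real inner product. Let $N=(m+K)^2$ and $\omega=\rho^{-1/2}$, and write

$$
x=(u,w,t)\in\mathbb C\times(\mathbb C^2)^N\times\mathbb R,\qquad Ax=(\omega u,x).
$$

Split $y=(y',y'')$ and $\lambda=(\lambda',\lambda'')$ accordingly, and set $h(y)=|\operatorname{Re}y'|+|\operatorname{Im}y'|$. By (3.5), $M$ equals $\eta I$ on $(w,t)$ and $\eta_1I$ on $u$, where $\eta_1\in\{\eta,\eta+1\}$.

Choose $\chi\in\mathbb C$ with $|\chi|=1$ and $|\chi-1|^2=1/\eta_1$. Put

$$
u_0=\frac1{3\sqrt{\eta_1\rho}},\qquad b=-\eta_1(\chi-1)u_0,
$$

so that $|b|=\omega/3$. Also put

$$
\mathcal N=\min\Big\{\frac1\eta,\ a+\frac1{a\eta^3}\Big\},\qquad s^2=\min\Big\{1,\max\Big\{\frac\eta K,\mathcal N\Big\}\Big\},\qquad s>0.
$$

Fix a smooth compactly supported map $\phi:\mathbb C\to\mathbb C$ that is the identity on the unit disc. Let $F=F_1(u)+F_2(w)+F_3(t)$, where

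$$
F_1(u)=-\tfrac12|\phi(u)|^2+\langle b,\phi(u)\rangle,
$$

$$
\nabla F_2(w)=\frac w{\max\{1,\|w\|\}},\qquad F_3'(t)=-\min\{s,(4/s+s-t)_+\}.
$$

Thus $F_2$ is a Huber function. A sample $\xi=(J,\zeta)$ consists of a uniform index $J\in\{1,\dots,N\}$ and an independent uniform sign $\zeta$. Writing $w^J=(w^{J,1},w^{J,2})$, define

$$
f(x,\xi)=F(x)+\zeta\big(\operatorname{Re}\phi(w^{J,1})+\langle\phi(u),\phi(w^{J,2})\rangle\big).
$$

Start at $x_0=(u_0,0,0)$ and $y_0=Ax_0$. All sample gradients are bounded and Lipschitz with absolute constants. Since $F_3(0)-\inf F_3\le9/2$, the gap $\Gamma$ is also bounded by an absolute constant.

With probability at least $1/2$, the $m+K$ sampled indices are distinct. We work on this event. Since $h$ does not depend on $y''$ and $H=0$, (4.1) gives $\tilde\lambda''_k=0$. The blocks $w$ and $t$ therefore take ordinary steps of size $1/\eta$ along $-v_k$.

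A coordinate $w^J$ remains zero until its index has been sampled. Each sample is thus evaluated only at points with $w^J=0$. At such points its gradient noise is $\zeta(1,\phi(u))$ in position $J$ of $w$, and zero elsewhere. In particular, the blocks $u$ and $t$ receive exact gradients.

**The circular orbit.** Suppose that $|u_{k-1}|<1$ and $|\lambda'_{k-1}-\rho\omega u_{k-1}|\le1$. Then $y'_k=0$. Since $\rho\omega^2=1$, the curvature of the penalty cancels that of $F_1$, and (4.1) becomes

$$
\eta_1\Delta u_k=\omega\lambda'_{k-1}-b,\qquad\omega\Delta\lambda'_k=-u_k .
$$

Using $(\chi-1)(1-\chi^{-1})=-1/\eta_1$, we see that this recursion, with $\lambda_0'=0$, is solved by

$$
u_k=\chi^ku_0,\qquad\omega\lambda'_k=b+\eta_1(\chi-1)u_k.\tag{4.13}
$$

This solution has $|u_k|<1$, $|\lambda_k'|\le2/3$ and $\rho\omega|u_k|\le1/3$. By induction, (4.13) holds for every $k$. Hence $|\Delta u_k|^2=1/(9\eta_1^2\rho)$.

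We have $\lambda''_k=-\rho\Delta x_k$. On the block $u$, the matrix $S$ equals $(\eta_1-\rho-1)I$, so the $u$-component of $\nabla F(x_k)-A^\top\lambda_k$ is $-(\eta_1-\rho)\Delta u_k$. Therefore

$$
\mathcal R(x_k,y_k,\lambda_k)\ge\big(\rho^2+(\eta_1-\rho)^2\big)|\Delta u_k|^2\ge\frac1{18\rho}.
$$

This is the second inequality in (3.6).

**The accumulated noise.** For $1\le i\le k$, position $J_i$ of the error $v_k-\nabla F(x_k)$ equals $(1-a)^{k-i}\iota_i$, where

$$
\iota_i=\zeta_i\big(a,\ u_i-(1-a)u_{i-1}\big).
$$

Since $|\chi-(1-a)|^2=a^2+(1-a)/\eta_1$ and $\rho\le\eta$, we have $\|\iota_i\|^2\gtrsim a^2+\eta^{-3}$.

Put $\tau=1/\eta\le1/2$. We have $\nabla F_2(w_k)=\vartheta_kw_k$ with $0<\vartheta_k\le1$. For $k\ge i$,

$$
w_{k+1}^{J_i}=(1-\tau\vartheta_k)w_k^{J_i}-\tau(1-a)^{k-i}\iota_i,\qquad w_i^{J_i}=0.
$$

Every term is a nonnegative multiple of $-\iota_i$. It follows that

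$$
\|w_k^{J_i}\|\ge\pi_{k-i}\|\iota_i\|,\qquad\pi_n=\tau\sum_{l=0}^{n-1}(1-\tau)^{n-1-l}(1-a)^l .
$$

Let $\alpha_-\le\alpha_+$ be the two numbers $\tau$ and $\max\{a,\tau^2\}$. Then $\tau^2\le\alpha_-\le1/2$. The sum in $\pi_n$ is symmetric in its two rates and decreasing in each. For $1/\alpha_-\le n\le3/\alpha_-$, this gives

$$
\pi_n\ge\frac\tau{\alpha_+}(1-\alpha_-)^n\big(1-(1-\alpha_+)^n\big)\gtrsim\frac\tau{\alpha_+}.
$$

If $k>4\eta^2$, all these lags occur, and there are at least $1/\alpha_-$ of them. The positions $J_i$ are distinct, so

$$
\|w_k\|^2\gtrsim(a^2+\tau^3)\frac{\tau^2}{\alpha_-\alpha_+^2}\ge\mathcal N.\tag{4.14}
$$

For the last inequality, the middle expression equals $a+\tau^3/a$ when $\tau^2\le a\le\tau$. It is at least $\tau$ in the other two ranges of $a$.

**The residual.** On the blocks $(w,t)$, the matrix $A$ is the identity and $h$ is constant. Minimizing over the corresponding multipliers gives

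$$
\mathcal R_*(x)\ge\tfrac12\big(\|\nabla F_2(w)\|^2+F_3'(t)^2\big).
$$

Let $k_*=4\eta/s^2$. For $k\le k_*$, we have $t_k=ks/\eta\le4/s$, and hence $\mathcal R_*(x_k)\ge s^2/2$. If $s^2\le\eta/K$, this covers every $k\le K$. Otherwise $s^2=\mathcal N\le1/\eta$, so $k_*\ge4\eta^2$, and (4.14) gives $\mathcal R_*(x_k)\gtrsim s^2$ for $k>k_*$. This proves the first inequality in (3.6). ∎

The orbit (4.13) involves no noise. The floor $1/(18\rho)$ therefore also applies to linearized ADMM with exact gradients.

### 4.4. Proof of Section 3.3

*Proof of Theorem 3.3.* For Option II, Lemma 4.4 gives $[\Delta z]=\beta^2[d]\lesssim T/\rho^2$. By Lemma 4.6,

$$
\mathbb ET\lesssim\rho+\frac K{\rho^2}+\frac1{a\rho}+aK+\frac{\mathbb ET}{a\rho^2}.
$$

Take $a=c_a\rho^{-2}$ with $c_a$ large enough to absorb the last term, and enlarge $\rho_0$ so that $a\le1$. Then

$$
\mathbb ET\lesssim\rho+K/\rho^2.\tag{4.15}
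$$

With exact gradients, $\varepsilon_k=0$, and (4.15) is immediate for both options. Lemma 4.5 gives (3.7). ∎

## 5. Application to graph-guided regularization

Consider

$$
\min_x\ \Phi(x)=F(x)+h(Ax),
$$

with $h$ convex and $L_h$-Lipschitz. This is (1.1) with $B=-I$ and $c=0$. It includes the graph-guided fused lasso with sigmoid loss used in [10], which satisfies Assumptions 2.2, 2.3 and 2.4(a) with $y_0=Ax_0$.

Take $H=0$ and $S=\eta I-\rho A^\top A$, where $\eta=\rho(1+\|A\|^2)$. Then (3.1) holds, and the primal steps need no matrix inversion:

$$
y_{k+1}=\operatorname{prox}_{h/\rho}(Ax_k-\lambda_k/\rho),\qquad x_{k+1}=x_k-\tfrac1\eta\big(v_k-A^\top\lambda_k+\rho A^\top(Ax_k-y_{k+1})\big).
$$

For this problem, our rates also hold in a measure that does not depend on the splitting. Following [9], let $\varphi(x)=\min_p\{\Phi(p)+L\|p-x\|^2\}$ be the Moreau envelope. Its gradient is $2L(x-p)$, where $p$ is the minimizer.

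**Proposition 5.1.** *In this setting, the bounds (3.3) and (3.7) remain valid, under their respective hypotheses, with $\|\nabla\varphi(\bar x_k)\|^2$ in place of $\mathcal R(x_k,\hat y_k,\bar\lambda_k)$.*

*Proof.* Let $p_k$ be the minimizer for $x=\bar x_k$. Then $2L(\bar x_k-p_k)=\nabla F(p_k)+A^\top\mu'$ for some $\mu'\in\partial h(Ap_k)$. Put $q_k=\nabla F(\bar x_k)+A^\top\mu_k^*$. Apply (4.9) at $y'=Ap_k$, using $\bar y_k=A\bar x_k-\bar r_k$ and $\|\mu_k^*-\mu'\|\le2L_h$. Since $\nabla F$ is $L$-Lipschitz, this gives

$$
L\|\bar x_k-p_k\|^2\le\langle q_k,\bar x_k-p_k\rangle+V_k+2L_h\|\bar r_k\| .
$$

By (4.7), (4.8) and Lemma 4.4, we have $[q]\lesssim T$ and $\sum_k\|\bar r_k\|\le(K[\bar r])^{1/2}\lesssim T$. With (4.10), it follows that $\sum_k\|\nabla\varphi(\bar x_k)\|^2\lesssim T$. Now apply (4.12) or (4.15). ∎

## 6. Conclusion

A large penalty allows SMADMM to dispense with the rank condition, but oscillations can then persist and enlarge the error of its momentum estimator. With the best constant parameters, the worst-case complexity is $\Theta(\epsilon^{-2})$ for the primal-dual iterates and $\Theta(\epsilon^{-5/3})$ for the primal iterates. Querying the oracle at a moving average restores $\mathcal O(\epsilon^{-3/2})$. The lower bounds concern constant parameters, and the hard instance depends on them. Whether a time-varying schedule can improve the exponent $5/3$ for the unchanged recursion is not settled here.
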